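# From Poisson to rejective sampling at the cost of a factor $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruetz and Schnass observed that several matrix identities for Poisson sampling survive in rejective sampling as norm inequalities. We ask whether all of them do, with a single constant, and show that the answer is yes. For every function of the sample and every norm, the rejective expectation is bounded by $e$ times the maximum of the Poisson formula over complex probabilities dominated in modulus by the first order inclusion probabilities. The same holds for any generating probabilities under which the prescribed sample size is a most likely one, and in this form the constant $e$ is optimal. We also show that the constant tends to one for large samples and that no such principle holds for determinantal sampling. As applications we bound matrices of inclusion probabilities of all orders and an untruncated dictionary update.

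## 1 Introduction

This paper provides a general rule for turning computations in Poisson sampling into bounds for rejective sampling. Poisson sampling includes each index $i\in[K]=\{1,\dots,K\}$ in the sample $S$ independently with probability $p_i$. Rejective sampling is Poisson sampling conditioned on $|S|=n$. The first model contains a given set $L$ with probability $p^L=\prod_{i\in L}p_i$, while the inclusion probabilities $\pi_L$ of the second do not factorise. Our main result says that in norm estimates we may nevertheless treat them as products.

**Featured Theorem.** *Let $\pi_L$ be the inclusion probabilities of rejective sampling with size $n$ and generating probabilities $p$. For any coefficients $A_L$ in any complex normed space,*
$$\Big\|\sum_{L\subseteq[K]}\pi_LA_L\Big\|\le e\cdot\max_{z\in\mathbb C^K:\ |z_i|\le\pi_i}\Big\|\sum_{L\subseteq[K]}z^LA_L\Big\|.$$
*If $n$ is a most likely size of the Poisson sample, the same holds with the constraints $|z_i|\le p_i$. In this second statement $e$ cannot be replaced by a smaller number.*

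There is no restriction on the population size, the sample size, the largest probability or the order of the inclusion probabilities involved.

We next explain where the question comes from and why complex probabilities appear. Section 2 states the results, relates them to earlier work and gives applications. Section 3 proves the main theorem. The refined constants are derived in Appendix A and the determinantal counterexample in Appendix B.

### 1.1 Motivation and Poisson sampling with complex probabilities

Throughout, $1\le n<K$ and $p\in(0,1)^K$. We let $\delta_i$ be independent Bernoulli variables with means $p_i$ and set $S=\{i:\delta_i=1\}$ and $P_k=\mathbb P(|S|=k)$. Probability and expectation given $|S|=n$ are denoted by $\mathbb P_n$ and $\mathbb E_n$. Thus $\pi_L=\mathbb P_n(L\subseteq S)$, and $\pi=\pi(n)$ is the vector of first order inclusion probabilities. (In the factor $2\pi$ the letter has its usual meaning.) We write $D_z$ and $D_S$ for the diagonal matrices carrying $z$ and the indicator vector $\mathbf 1_S$, and $\odot$ for the Hadamard product. Inequalities between vectors are meant entrywise.

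If $S$ models the support of a sparse signal, the average behaviour of an algorithm is described by expectations such as $\mathbb E[D_SHD_S]$, where $H$ has zero diagonal. In Poisson sampling this equals $D_pHD_p$. For rejective sampling Ruetz and Schnass [16, Theorem 2(a)] proved
$$\|\mathbb E_n[D_SHD_S]\|\le\frac{1+\|\pi\|_\infty}{(1-\|\pi\|_\infty)^2}\,\|D_\pi HD_\pi\|.\tag{1}$$
They also bounded $\mathbb E_n[D_SHD_SH^tD_S]$, at the price of another factor $(1-\|\pi\|_\infty)^{-1}$, [16, Corollary 3]. Their message is that Poisson identities *often* have such rejective analogues. Since each expression needs its own argument and the constants grow with the order, it is natural to ask whether *often* can be replaced by *always*.

To make this precise, let $f$ map the subsets of $[K]$ to a complex normed space, and define its *Poisson formula*
$$F(z)=\sum_{I\subseteq[K]}f(I)\,z^I(\mathbf 1-z)^{I^c},\qquad z\in\mathbb C^K.$$
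For $z\in[0,1]^K$ this is the Poisson expectation of $f$. It is also the unique polynomial which is affine in each variable and satisfies $F(\mathbf 1_I)=f(I)$. So if $F(z)=\sum_Lz^LA_L$, then $\mathbb E_nf=\sum_L\pi_LA_L$.

We cannot bound $\mathbb E_nf$ by $F(\pi)$ alone, which may vanish by accident. Real probabilities $|z_i|\le\pi_i$ are not enough either. Indeed, let $n=1$, let $K$ be odd, and let $F(\pi\odot\zeta)$ be the majority function of $\zeta\in\{\pm1\}^K$. Then $|F|\le1$ for all such $z$, but $\mathbb E_1f$ is the average of $|\sum_i\zeta_i|$, which has order $\sqrt K$.

On the other hand, estimates based on the triangle inequality and submultiplicativity only see the moduli of the probabilities, so they hold for complex ones at no extra cost. We therefore set
$$\|F\|_r=\max\{\|F(z)\|:z\in\mathbb C^K,\ |z_i|\le r_i\text{ for all }i\}.$$
For $F(z)=D_zHD_z$ we get $\|F\|_\pi=\|D_\pi HD_\pi\|$, exactly the quantity in (1). The *transfer constant* $C(r)$ of the design is the smallest number such that
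$$\|\mathbb E_nf\|\le C(r)\,\|F\|_r\quad\text{for all }f\text{ and all norms.}$$
It is non-increasing in $r$. Our question is whether $C(\pi)$ and $C(p)$ are bounded by an absolute constant.

## 2 Main results

We first single out generating probabilities which let us treat $\pi$ and $p$ together. Multiplying all odds $p_i/(1-p_i)$ by the same factor leaves the rejective designs unchanged and multiplies $P_n/P_{n-1}$ by that factor. Hence exactly one such rescaling of $p$ satisfies $P_n=P_{n-1}$. We call it *balanced* and denote it by $\bar p$.

**Lemma 1 (Balanced probabilities).** *The numbers $\varepsilon_i=\pi_i(n)-\pi_i(n-1)$ are non-negative, sum to one and satisfy*
$$\pi_i=(1+\varepsilon_i)\,\bar p_i.$$
*In particular $\bar p\le\pi$ and $0<n-\|\bar p\|_1\le\|\bar p\|_\infty$. Further, $\bar p\le p$ whenever $p$ satisfies $P_n\ge P_{n-1}$ or $\|p\|_1=n$.*

The bound on $\|\bar p\|_1$ is a variant of Darroch's rule, by which mean and mode of a Bernoulli sum differ by at most one, [6]. By the lemma it suffices to work with the smallest of the three polydiscs.

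**Theorem 2 (Transfer principle).** *Every rejective design satisfies*
$$C(\bar p)\le e.\tag{a}$$
*Hence $C(\pi)\le e$, and $C(p)\le e$ whenever $P_n\ge P_{n-1}$ or $\|p\|_1=n$. The bound (a) is optimal, since for all $n<K$*
$$\sup_pC(\bar p)\ge(1+1/n)^n.\tag{b}$$
*Finally, there are finitely many $z^{(k)}\in\mathbb C^K$ with $|z_i^{(k)}|\le\bar p_i$ and weights $c_k\in\mathbb C$ with $\sum_k|c_k|\le e$, such that*
$$\pi_L=\sum_kc_k\prod_{i\in L}z_i^{(k)}\quad\text{for all }L\subseteq[K].\tag{c}$$

Since the sequence $P_k$ is log-concave, $n$ is a most likely size under $\bar p$. So Theorem 2 contains the featured theorem.

Apart from [16], the closest earlier comparison is the Poissonisation lemma [15, Lemma 7], which for $\|p\|_1=n$ transfers probabilities of increasing events with a factor 2. It needs monotonicity and does not capture cancellation inside a matrix expectation, so the two results are complementary. Hájek [8], Arratia, Goldstein and Langholz [1], and Boistard, Lopuhaä and Ruiz-Gazen [3] obtained asymptotics for individual inclusion probabilities and correlations of fixed order. More recently, Cesari and Colomboni [5] found the sharp semi-definite lower bound for the covariance matrix. We are not aware of an earlier norm bound with an absolute constant valid for all orders.

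Our starting point, Cauchy's formula, is classical. It underlies Hájek's Fourier approach and analytic depoissonisation, [11]. On the unit circle it gives $C(p)\le1/P_n$, which typically has order $\sqrt n$, and the work lies in removing this factor. Han and Niles-Weed [9] remove a similar factor for elementary symmetric polynomials of centred vectors, by different means. Representations in the spirit of (c) are known as signed de Finetti theorems for exchangeable laws, [12, 13], and as complex Poisson representations in physics, [7]. The point of (c) is that the total weight and every coordinate are controlled simultaneously.

In the regimes most relevant to applications the constant is considerably smaller.

**Theorem 3 (Refined constants).** *Set $q=\sum_i\pi_i(1-\pi_i)$.*

*(a) There is an absolute constant $c_0$ such that $C(\pi)\le C(\bar p)\le1+c_0/q$. The rate is optimal, since uniform sampling with $n\le K/2$ has $C(\pi)\ge1+1/(32q)$.*

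*(b) The supremum of $C(\pi)$ over all rejective designs with $\|\pi\|_\infty\le1/20$ equals $5/4$.*

The number $5/4$ is Landau's bound for the sum of the first two Taylor coefficients of a bounded analytic function, [14]. Without the restriction on $\|\pi\|_\infty$ we only know that the supremum of $C(\pi)$ lies in $[5/4,e]$.

Theorem 2 reduces bounds for matrices of inclusion probabilities to calculations with independent variables.

**Corollary 4.** *(a) Let $\boldsymbol\Sigma$ be the matrix indexed by all subsets of $[K]$ with entries $\pi_{L\cup M}$, and let $\mathbf D$ be diagonal with entries $\prod_{i\in L}\pi_i$. If $\mathbf H_{LM}=0$ whenever $L\cap M\ne\emptyset$, then in every unitarily invariant norm*
$$\|\mathbf H\odot\boldsymbol\Sigma\|\le e\,\|\mathbf D\mathbf H\mathbf D\|.$$
*(b) For $H\in\mathbb R^{K\times K}$ with zero diagonal we have in operator norm*
$$\|\mathbb E_n[D_SHD_SH^tD_S]\|\le e\,\|D_\pi HD_\pi H^tD_\pi\|+2e\,\|D_\pi\odot(HD_\pi H^t)\|.$$

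Part (a) extends (1), which is the case of singletons, to all orders at once. The constants in [16] are better than $e$ for small $\|\pi\|_\infty$, but ours stay bounded when some atom is almost always used. We can also treat expressions of unbounded order without truncating them.

**Example 1 (An untruncated dictionary update).** Let $y=\Phi D_S\sigma$, with independent Rademacher signs $\sigma$, and let $\Psi$ be a guess for the dictionary $\Phi$ with unit norm atoms $\psi_i$. Given the support, we estimate the coefficients in a single pass,
$$\hat x_i=\Big\langle\psi_i,\ y-\sum_{j\in S,\,j<i}\hat x_j\psi_j\Big\rangle\quad\text{for }i\in S,$$
and set $\hat x_i=0$ otherwise. Let $G$ be the strictly lower triangular part of $\Psi^t\Psi$, and put $T(z)=(\mathbb I+D_zG)^{-1}D_z$ and $R=\Psi^t\Phi-\mathbb I-G$. Then $\hat x=T(\mathbf 1_S)\Psi^ty$ and $T(\mathbf 1_S)(\mathbb I+G)D_S=D_S$, so the updated dictionary is
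$$\hat\Psi:=\mathbb E[y\hat x^t]=\Phi\big(D_\pi+\mathbb E_n[T(\mathbf 1_S)RD_S]\big)^t.$$
Since $G$ is strictly triangular, $T$ is affine in each variable, with $\partial_jT=(\mathbb I+D_zG)^{-1}D_{\{j\}}(\mathbb I-GT)$. The Poisson formula of $\delta_jT(\mathbf 1_S)$ is $z_j[T+(1-z_j)\partial_jT]$. Hence that of $T(\mathbf 1_S)RD_S$ is
$$TRD_z+(\mathbb I+D_zG)^{-1}\big[(D_z-D_z^2)\odot(R-GTR)\big].$$
Abbreviate $\Lambda=D_\pi^{1/2}$ and assume $\gamma=\|\Lambda G\Lambda\|<1$. For $|z_i|\le\pi_i$, both $\Lambda^{-1}T\Lambda^{-1}$ and $\Lambda^{-1}(\mathbb I+D_zG)^{-1}\Lambda$ have norm at most $(1-\gamma)^{-1}$. Writing $G^j$ for the $j$-th row of $G$ and $R_j$ for the $j$-th column of $R$, Theorem 2 yields
$$\|\hat\Psi\Lambda^{-1}-\Phi\Lambda\|\le\frac{e\,\|\Phi\Lambda\|}{1-\gamma}\Big(\|\Lambda R\Lambda\|+2\max_j\Big[|R_{jj}|+\frac{\|G^j\Lambda\|_2\|\Lambda R_j\|_2}{1-\gamma}\Big]\Big).$$
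No badly conditioned supports had to be excluded.

One might suspect that Theorem 2 is a consequence of negative dependence. However, it fails for determinantal designs, which like rejective ones are strongly Rayleigh, [4]. It fails even if the polydisc is enlarged by an arbitrary fixed factor.

**Proposition 5.** *For every $n\ge2$ there is a determinantal design of fixed size $n$ whose transfer constant satisfies*
$$C(\rho\pi)\ge\frac13\Big(\frac{\sqrt n}{e^2\rho}\Big)^n\quad\text{for all }\rho\ge1.$$

## 3 Proof of main results

**Proof of Lemma 1.** We have $\varepsilon_i\ge0$ by [16, Lemma 5], and $\sum_i\varepsilon_i=n-(n-1)=1$. Under $\bar p$, removing $i$ from the sample gives
$$(1-\bar p_i)\,\mathbb P(i\in S,\,|S|=n)=\bar p_i\,\mathbb P(i\notin S,\,|S|=n-1).$$
Dividing by $P_n=P_{n-1}$ we get $(1-\bar p_i)\pi_i(n)=\bar p_i(1-\pi_i(n-1))$, which is the claimed identity. Summing over $i$ gives $n-\|\bar p\|_1=\sum_i\varepsilon_i\bar p_i$. The last claim holds because $P_n/P_{n-1}$ and all $p_i$ increase with the common factor on the odds. ∎

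For Theorem 2 we sort the probabilities, $p_1\ge\dots\ge p_K$, and consider the mass outside the $n$ largest ones,
$$b=\sum_{i>n}p_i,\qquad\beta(b)=\max\{1+2b,\,3b\}^{-1/2}.$$
We will show that $P_n\,C(p)\le\beta(b)$ for all $p$, and that $P_n\ge\beta(b)/e$ for balanced $p$. Each inequality needs one auxiliary result.

**Lemma 6.** *For every piecewise smooth closed curve $\Gamma$ winding once around $0$,*
$$P_n\,C(p)\le\frac1{2\pi}\int_\Gamma|t|^{-n-1}\prod_{i=1}^K\max\{|t|,\,|1-p_i+p_it|\}\,|dt|.$$

**Proof.** Set $\tilde F(x,y)=\sum_If(I)\,x^I(y-x)^{I^c}$. This is affine in each of its $2K$ variables. So on the set $|x_i|\le p_i\rho_i$, $|y_i|\le\rho_i$, where $\rho_i>0$, its norm attains its maximum at a point where all constraints are equalities. At such a point $\tilde F(x,y)=y_1\cdots y_K\,F(x_1/y_1,\dots,x_K/y_K)$. Hence on the whole set
$$\|\tilde F(x,y)\|\le\|F\|_p\prod_i\rho_i.$$
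Now choose $x_i=p_it$, $y_i=1-p_i+p_it$ and $\rho_i=\max\{|t|,|y_i|\}$. Then $\tilde F(x,y)=\sum_If(I)\,\mathbb P(S=I)\,t^{|I|}$. Its $n$-th coefficient is $P_n\,\mathbb E_nf$, and Cauchy's formula gives the claim. ∎

The key to the upper bound is a circle on which the $n+1$ largest probabilities exactly cancel the pole.

**Lemma 7.** *Set $s=p_{n+1}$, $c=1/(1+s)$ and $B(y)=\frac1{2\pi}\int_0^{2\pi}e^{-y(1-\cos\theta)}d\theta$. Then*
$$P_n\,C(p)\le c\,B\big(c^2(b-s)\big)\le\beta(b).$$
*Moreover, $\sqrt y\,B(y)$ is decreasing for $y\ge1$.*

**Proof.** Since $c>1/2$, the circle $t=1-c+ce^{\mathrm i\theta}$ winds once around $0$. On it we have for $x\in[0,1]$
$$|1-x+xt|^2=1-2c^2x(1+s-x)(1-\cos\theta),\tag{2}$$
and $x=1$ gives $|t|^2$. Because $x(1+s-x)-s=(1-x)(x-s)$, the maximum in Lemma 6 equals $|t|$ for $i\le n+1$ and $|1-p_i+p_it|$ for $i\ge n+2$. In the second case $1+s-p_i\ge1$, so by (2) the factor is at most $\exp(-c^2p_i(1-\cos\theta))$. As $|dt|=c\,d\theta$, the first inequality follows.

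We have $B(y)=e^{-y}\mathrm I_0(y)$, with the modified Bessel function $\mathrm I_0(y)=\sum_k(y/2)^{2k}/k!^2$. The same function appears in the sharp bound for point probabilities of Bernoulli sums in [2]. For convenience we derive the estimates we need. Comparing coefficients shows $\mathrm I_0'\le\frac y2\mathrm I_0$. Hence on $[0,1]$
$$(\log B)'\le-1+\frac y2\le-\frac1{1+y},\qquad\text{so}\qquad B(y)\le\frac1{1+y}.$$
By Bessel's equation, $Q(y)=\sqrt y\,B(y)$ satisfies $(e^{2y}Q')'=-e^{2y}Q/(4y^2)<0$. The display above gives $Q'(1)\le0$. So $Q$ decreases on $[1,\infty)$, and there $Q\le B(1)\le1/2$.

Thus $B^{-2}\ge(1+y)^2$ for $y\le1$ and $B^{-2}\ge4y$ for $y\ge1$. In both ranges
$$B(y)^{-2}\ge\max\{1+2y,\ \tfrac34+3y\}.$$
Substituting $y=c^2(b-s)$ and using $(1+s)^2\ge\max\{1+2s,4s\}$, we arrive at
$$\big[cB(y)\big]^{-2}\ge\max\big\{(1+s)^2+2(b-s),\ \tfrac34(1+s)^2+3(b-s)\big\}\ge\beta(b)^{-2}.\qquad∎$$

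For the lower bound on $P_n$ we replace Bernoulli by Poisson variables. This is in the spirit of Hoeffding [10], but instead of the mean we preserve a tie between two probabilities. We say that an integer valued random variable is *tied at height $P$* if it takes each of the values $0$ and $1$ with probability $P>0$. By $Z_a$ we denote a Poisson variable with mean $a$, independent of everything else.

**Lemma 8.** *Let $W$ be an integer plus a finite sum of independent Bernoulli and Poisson variables. Let $\xi$ be an independent Bernoulli variable with mean $x\in(0,1)$. If $W+\xi$ is tied at height $P$, then for some $a\ge0$ the variable $W+Z_a$ is tied at a height not exceeding $P$.*

**Proof.** As a convolution of log-concave sequences, $h(k)=\mathbb P(W=k)$ is log-concave without internal zeros. The tie means $(1-x)(h(0)-h(1))=x(h(0)-h(-1))$. So for some $\eta$
$$h(1)=h(0)-x\eta,\qquad h(-1)=h(0)-(1-x)\eta,\qquad P=h(0)-x(1-x)\eta.$$
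Since $h$ has no strict local minimum, $\eta\ge0$. In particular $h(0)>0$, and log-concavity gives $h(k)\le h(-1)$ for all $k\le-1$.

Put $y=e^{-a/2}$. Splitting $Z_a$ into two independent halves shows that $\mathbb P(Z_a=0)=y^2$ and $\mathbb P(Z_a\ge2)\ge(1-y)^2$. Therefore
$$\phi(a):=\mathbb P(W+Z_a=1)\le h(0)-\eta\big[xy^2+(1-x)(1-y)^2\big]\le P,$$
because the bracket equals $x(1-x)+(x+y-1)^2$.

Finally, $\phi'(a)=\mathbb P(W+Z_a=0)-\mathbb P(W+Z_a=1)$. We have $\phi'(0)=x\eta\ge0$, $\phi>0$ on $(0,\infty)$ and $\phi(a)\to0$ as $a\to\infty$. So $\phi$ attains a positive maximum at a stationary point, which is the required tie. ∎

**Lemma 9.** *If $P_n=P_{n-1}$, then $P_n\ge\beta(b)/e$.*

**Proof.** Let $N=\sum_{i>n}\delta_i$, so that $\mathbb EN=b$, and define
$$g(a)=\mathbb P(Z_a=N+1)=\sum_k\mathbb P(N=k)\,e^{-a}\frac{a^{k+1}}{(k+1)!}.$$
The variable $n-|S|=\sum_{i\le n}(1-\delta_i)-N$ is tied at height $P_n$. We apply Lemma 8 successively to the $n$ variables $1-\delta_i$. This gives an $a>0$ such that $Z_a-N$ is tied at a height at most $P_n$, meaning
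$$g'(a)=0\quad\text{and}\quad g(a)\le P_n.\tag{3}$$

*Step 1: a variance bound.* For arbitrary $a>0$ let $J$ have the law $\nu_k\propto\mathbb P(N=k)\,a^k/(k+1)!$ on $\{0,\dots,K-n\}$. Denote its mean by $m$, its variance by $v>0$ and its third central moment by $\kappa$. As functions of $a$ they satisfy $am'=v$ and $av'=\kappa$. We claim that
$$v\le\frac{m+1}2.\tag{4}$$
By Newton's inequalities the sequence
$$\lambda_k=(k+1)(k+2)\frac{\nu_{k+1}}{\nu_k}=a\,(k+1)\frac{\mathbb P(N=k+1)}{\mathbb P(N=k)}$$
is non-increasing. Chebyshev's association inequality gives $\mathbb E[J\lambda_J]\le m\,\mathbb E\lambda_J$, that is,
$$\mathbb E[(J-1)J(J+1)]\le m\,\mathbb E[J(J+1)].$$
Inserting $\mathbb EJ^3=\kappa+3mv+m^3$ turns this into $\kappa\le mw$, where $w=m+1-2v$. Thus $aw'=v-2\kappa\ge v-2mw$. We have $w\to1$ as $a\to0$, and at a first zero of $w$ we would have $w'>0$, which is impossible. This proves (4).

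Differentiating $g$ gives
$$a(\log g)'=m+1-a,\qquad a^2(\log g)''=v-m-1<0.$$
So the stationary point in (3) is the unique maximiser of $g$. It satisfies $a=m+1$, and we have $P_n\ge M:=\max_ag(a)$. It remains to show that $eM\ge\beta(b)$ for every Bernoulli sum $N$ with mean $b$.

*Step 2: the case $b\le1$.* From $k+2\le2(3/2)^k$ we get $(k+1)!\le2^k(3/2)^{\binom k2}$. We also have $\mathbb E\binom N2\le b^2/2$. Jensen's inequality applied to $g(1+b)$ therefore yields $\log(eM\sqrt{1+2b})\ge\ell(b)$, where
$$\ell(b)=(1+b)\log(1+b)-b-b\log2-\frac{b^2}2\log\frac32+\frac12\log(1+2b).$$
With $x=1/(1+2b)\ge1/3$ we find
$$\ell''(b)=\frac{2x}{1+x}-2x^2-\log\frac32\le\frac32x-2x^2-\log\frac32\le\frac9{32}-\log\frac32<0.$$
Since $\ell(0)=0$ and $\ell(1)=\frac32\log2-1>0$, concavity gives $\ell\ge0$ on $[0,1]$. Hence $eM\ge(1+2b)^{-1/2}=\beta(b)$.

*Step 3: the case $b>1$.* For $\tau\in(0,1]$ let $N_\tau$, $g_\tau$ and $M(\tau)$ correspond to the probabilities $\tau p_i$, $i>n$. Differentiating the generating function $\prod_{i>n}(1+\tau p_i(t-1))$ shows
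$$\tau\,\partial_\tau\mathbb P(N_\tau=k)=k\,\mathbb P(N_\tau=k)-(k+1)\,\mathbb P(N_\tau=k+1).$$
After summation by parts, with $J$, $m$ and $v$ now belonging to $N_\tau$, we get
$$\tau\,\partial_\tau\log g_\tau(a)=m-\frac{\mathbb E[J(J+1)]}a.$$
By Step 1 the maximiser of $g_\tau$ is non-degenerate, so it depends smoothly on $\tau$. Inserting $a=m+1$ and using (4) gives
$$\tau\,(\log M)'(\tau)=-\frac v{m+1}\ge-\frac12.$$
So $\sqrt\tau\,M(\tau)$ is non-decreasing. As $N_{1/b}$ has mean one, Step 2 yields $eM(1)\ge eM(1/b)/\sqrt b\ge(3b)^{-1/2}=\beta(b)$. ∎

With these results in place the theorem follows quickly.

**Proof of Theorem 2.** **(a)** For $p=\bar p$, Lemmas 7 and 9 give $P_n\,C(\bar p)\le\beta(b)\le e\,P_n$. The statements for $\pi$ and $p$ follow from Lemma 1. **(a)✓**

**(b)** Give the first $n$ indices odds $n$ and all others odds $\eta$, and let $\eta\to0$. Then $P_n/P_{n-1}\to n^n/(n\cdot n^{n-1})=1$. So $\bar p_i\to n/(n+1)$ for $i\le n$, while $\pi_{[n]}\to1$. Choosing $F(z)=z_1\cdots z_n$ we get
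$$C(\bar p)\ge\frac{\pi_{[n]}}{\bar p_1\cdots\bar p_n}\longrightarrow(1+1/n)^n.$$
**(b)✓**

**(c)** The vectors $(z^L)_L$ with $|z_i|\le\bar p_i$ form a compact subset of $\mathbb C^{2^K}$, so their absolutely convex hull is compact. By (a) for scalar coefficients, no linear functional separates $(\pi_L/e)_L$ from this hull. Hence it belongs to the hull. **(c)✓** ∎

**Proof of Corollary 4.** For (a) let $f(S)$ be the matrix with entries $\mathbf H_{LM}$ if $L\cup M\subseteq S$ and zero otherwise. Then $\mathbb E_nf=\mathbf H\odot\boldsymbol\Sigma$. Only disjoint pairs contribute, so $F(z)$ has entries $z^L\mathbf H_{LM}z^M$. For $|z_i|\le\pi_i$ this is $\mathbf D\mathbf H\mathbf D$ multiplied on both sides by a diagonal contraction, and Theorem 2 applies.

For (b) the Poisson formula is
$$F(z)=D_zHD_zH^tD_z+(D_z-D_z^2)\odot(HD_zH^t).$$
For $|z_i|\le\pi_i$ the first term has norm at most $\|D_\pi HD_\pi^{1/2}\|^2=\|D_\pi HD_\pi H^tD_\pi\|$. The second is diagonal, with entries bounded in modulus by $2\pi_i(HD_\pi H^t)_{ii}$. ∎

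## Appendix A. Proof of Theorem 3

**(a)** Let $p=\bar p$, $x_i=1-p_i$, $d=\sum_ip_ix_i$ and $\Delta=n-\|p\|_1\in(0,1)$. By Lemma 1 we have $|d-q|\le\Delta<1$. In view of Theorem 2 it therefore suffices to show, for large $d$ and with absolute implied constants, that
$$P_n\,C(p)\le(2\pi d)^{-1/2}+O(d^{-3/2})\quad\text{and}\quad P_n\ge(2\pi d)^{-1/2}-O(d^{-3/2}).\tag{5}$$

For the first bound we substitute $u=1/t$ in Lemma 6. Since $K-n=\sum_ix_i-\Delta$, this gives
$$P_n\,C(p)\le\frac1{2\pi}\int V(u)\,\frac{|du|}{|u|},\qquad V(u)=|u|^\Delta\prod_i\frac{\max\{1,|p_i+x_iu|\}}{|u|^{x_i}}.$$
We integrate over the boundary of $\{|u|\le2/\sqrt3,\ \operatorname{Re}u\le1\}$. On its straight part $u=1+\mathrm iy$ with $y^2\le1/3$, and $|p_i+x_iu|^2=1+x_i^2y^2$. For $x\in[0,1]$ and $\sigma\in[0,1/3]$ we have
$$\frac{\partial}{\partial\sigma}\log\frac{1+x^2\sigma}{(1+\sigma)^x}=-\frac{x(1-x)(1-x\sigma)}{(1+x^2\sigma)(1+\sigma)}\le-x(1-x)(1-3\sigma).$$
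Integrating up to $\sigma=y^2$ and using $e^w\le1+we^w$ leads to
$$\frac{V(u)}{|u|}\le\exp\Big(-\frac d2y^2+\frac{3d}4y^4\Big)\le e^{-dy^2/2}+\frac{3d}4y^4e^{-dy^2/4}.$$
So the straight part contributes at most $(2\pi d)^{-1/2}+O(d^{-3/2})$. On the circular part $|p_i+x_iu|$ increases with $\operatorname{Re}u$, so $V(u)\le V(1+\mathrm i/\sqrt3)=O(e^{-d/12})$. This proves the first bound in (5).

The second is a standard local limit estimate, cp. [3, 8], whose proof we include because the mean is not exactly $n$. The number $P_n$ is the average over one period of $\varphi(\theta)=e^{-\mathrm in\theta}\prod_i(x_i+p_ie^{\mathrm i\theta})$, and $|\varphi(\theta)|\le e^{-d(1-\cos\theta)}$. So the part outside $[-1,1]$ is exponentially small in $d$.

On $[-1,1]$ the second derivative of $\log(x_i+p_ie^{\mathrm i\theta})$ is $-p_ix_ie^{\mathrm i\theta}(x_i+p_ie^{\mathrm i\theta})^{-2}$, and $|x_i+p_ie^{\mathrm i\theta}|\ge\cos(1/2)$. Hence the third and fourth derivatives are $O(p_ix_i)$. As $|\varphi|$ is even, Taylor's theorem gives
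$$\log|\varphi|=-d\theta^2/2+O(d\theta^4),\qquad\arg\varphi=O(|\theta|+d|\theta|^3).$$
Using $\cos\alpha\ge1-\alpha^2/2$ we obtain
$$\operatorname{Re}\varphi\ge e^{-d\theta^2/2}-O\big((\theta^2+d\theta^4+d^2\theta^6)\,e^{-d\theta^2/3}\big),$$
and integration completes the proof of (5).

For the lower bound on $C(\pi)$ put $\zeta_i=z_i/\pi_i$ and $F=(3+3\zeta_1+3\zeta_2-\zeta_1\zeta_2)/8$. For $|\zeta_1|=|\zeta_2|=1$ the Cauchy–Schwarz inequality gives
$$8|F|\le3|1+\zeta_1|+|3-\zeta_1|\le2\big(3|1+\zeta_1|^2+|3-\zeta_1|^2\big)^{1/2}=8.$$
Hence $C(\pi)\ge\mathbb E_nf=1+\frac18\big(1-\frac{\pi_{12}}{\pi_1\pi_2}\big)$. For uniform sampling with $n\le K/2$ the bracket equals $\frac{K-n}{n(K-1)}\ge\frac{(1-n/K)^2}q\ge\frac1{4q}$. **(a)✓**

**(b)** Let first $n\ge2$, and again $p=\bar p\le\pi$. The variable $|S|-(n-1)$ is tied at height $P_n$. Replacing all $K$ Bernoulli variables by Lemma 8 produces a tied variable $Z_a-(n-1)$, which forces $a=n$. Since $n!\,e^nn^{-n-1/2}$ is decreasing and below $2.62$ at $n=2$,
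$$P_n\ge\frac{n^ne^{-n}}{n!}\ge\frac1{2.62\sqrt n}.$$
By Lemma 1 we have $b-s\ge n-(n+2)/20\ge0.9\,n$, and so $c^2(b-s)\ge1.8/1.05^2>1.6$. The series for $\mathrm I_0$ gives $\mathrm I_0(1.6)<1.75$, hence $\sqrt{1.6}\,B(1.6)<0.447$. Lemma 7 now yields
$$C(\pi)\le C(\bar p)\le2.62\sqrt n\cdot\frac{0.447}{\sqrt{0.9\,n}}<\frac54.$$

For $n=1$ we have $\mathbb E_1f=h(0)+h'(0)$, where $h(\zeta)=F(\zeta\pi)$. By the Hahn–Banach theorem we may assume that $F$ is scalar, with $\|F\|_\pi=1$. The Schwarz–Pick lemma then gives Landau's bound,
$$|h(0)+h'(0)|\le|h(0)|+1-|h(0)|^2\le5/4.$$

For sharpness take $n=1$ and $\pi_i=1/K$. Let $h$ be the Fejér mean of degree $K$ of $(1+2\zeta)/(2+\zeta)=\frac12+\frac34\zeta-\dots$, so that $|h|\le1$ on the unit disc. Let $F$ be the symmetric polynomial, affine in each variable, with $F(\zeta\pi)=h(\zeta)$. By the Grace–Walsh–Szegő theorem, every value which such a polynomial takes on a product of equal discs is also taken on the diagonal. Thus $\|F\|_\pi\le1$ and
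$$C(\pi)\ge\frac12+\frac34\cdot\frac K{K+1}\longrightarrow\frac54.$$
**(b)✓** ∎

## Appendix B. Proof of Proposition 5

Let $\Omega\subset\mathbb C^n$ be the set of the $3^n$ vectors whose entries are third roots of unity. We take the population $[n]\times\Omega$, of size $K=n3^n$, and attach to the unit $(j,\omega)$ the vector $\omega/\sqrt K$. These vectors form a Parseval frame. Choosing $n$ units with probability equal to the squared modulus of the determinant of their vectors therefore defines a determinantal design, with $\pi_i=3^{-n}$.

For $n\times n$ matrices let
$$\mathcal D(M_1,\dots,M_n)=\sum_{\sigma,\tau}\operatorname{sgn}(\sigma)\operatorname{sgn}(\tau)\prod_j(M_j)_{\sigma(j),\tau(j)},$$
where $\sigma,\tau$ run over all permutations. This is the coefficient of $t_1\cdots t_n$ in $\det(\sum_jt_jM_j)$. We set $M_\omega=\omega\omega^*-\mathbb I$ and $A(\omega^1,\dots,\omega^n)=\mathcal D(M_{\omega^1},\dots,M_{\omega^n})$, which is real, and choose
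$$F(z)=\sum_{\omega^1,\dots,\omega^n}A(\omega^1,\dots,\omega^n)\prod_jz_{(j,\omega^j)}=\mathcal D(X_1,\dots,X_n),\qquad X_j=\sum_\omega z_{(j,\omega)}M_\omega.$$

The diagonal of $M_\omega$ vanishes. Its off-diagonal entries $\omega_k\bar\omega_l$ are orthonormal and have mean zero under the uniform distribution on $\Omega$. So for $|z_i|\le\rho3^{-n}$ Bessel's inequality gives $\|X_j\|_F\le\rho$ in Frobenius norm. By Cauchy's estimate and $|\det X|\le(\|X\|_F/\sqrt n)^n$,
$$|F(z)|\le\max_{|t_j|=1}\Big|\det\sum_jt_jX_j\Big|\le(\rho\sqrt n)^n.$$

Next we expand $|\det(\omega^1,\dots,\omega^n)|^2$ as a sum over pairs $(\sigma,\tau)$. The terms with $\sigma(j)\ne\tau(j)$ for all $j$ are orthonormal on $\Omega^n$ and add up to $A$. Counting derangements shows that there are at least $n!^2/3$ of them. Every other term is constant in some $\omega^j$ and hence orthogonal to $A$. The expectation of $f(S)=F(\mathbf 1_S)$ under the design is therefore
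$$K^{-n}\sum_{\Omega^n}A\,|\det|^2=\frac{n^{-n}}{|\Omega|^n}\sum_{\Omega^n}A^2\ge\frac{n!^2}{3n^n}\ge\frac13\Big(\frac n{e^2}\Big)^n.$$
Dividing by $(\rho\sqrt n)^n$ gives the claim. ∎
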